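\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tf}{t_{\mathrm f}}
\newcommand{\Ac}{\mathcal A_{\mathrm c}}
\newcommand{\Th}{\hat{\mathcal T}^{\mathrm{hbc}}_\theta}

\title{\textbf{Optimal Sensor and Latent Dimensions of DeepONets\\
for Reach--Avoid Differential Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators can update the value function of a reach-avoid differential game when the obstacles change. Kokolakis et al.\ recently proved that a DeepONet with a built-in terminal condition approximates the map from Lipschitz avoid functions to value functions to any accuracy $\epsilon$. However, their theorem bounds neither the dimensions of the network nor the sign of its error. In this paper, we control both under the same hypotheses. Specifically, for every game with $n$ states, $O(\epsilon^{-n})$ sensors and $O(\epsilon^{-(n+1)})$ basis functions give an error between $0$ and $\epsilon$, so that the neural reach-avoid set lies inside the true one. For ReLU and common smooth activations, the total network size is $O(\epsilon^{-2(n+1)}\log^2(1/\epsilon))$, with no convexity or smoothness assumption on the Hamiltonian. We then show that the number of sensors is of optimal order for every nontrivial game. Finally, for every $n\geq4$, we construct a game with smooth dynamics for which the number of basis functions is also of optimal order, although the avoid functions depend on only $n$ variables.
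\end{abstract}

\section{Introduction}
\textit{Safety verification} in a changing environment calls for value functions that can be updated quickly and whose errors are understood. In a \textit{reach-avoid differential game}, a controller must bring the state to a target without touching an obstacle, whatever an adversary does. The winning states form a sublevel set of the viscosity solution of a Hamilton-Jacobi-Isaacs (HJI) variational inequality~\cite{ML,BFZ}, and every new obstacle leads to a new inequality.

\textit{Neural operators}, such as the DeepONet~\cite{Lu}, learn the dependence on the obstacle once. They have been applied to reachability in~\cite{LC} and combined with probabilistic certificates in~\cite{MA}, while conservative neural value functions are pursued through subsolution training in~\cite{Giv,JX}. The starting point of this paper is the \textit{RA-PI-DeepONet} of Kokolakis et al.~\cite{K}, which reads the avoid function at $m$ sensors, expands its output in $p$ basis functions, and satisfies the terminal condition exactly. Their universal approximation theorem~\cite[Sec.~III-C]{K} states that some $m$, $p$, and networks achieve any prescribed uniform accuracy on a bounded class of uniformly Lipschitz avoid functions. However, it gives no rate. Moreover, its proof rests on Lipschitz continuity of the operator, and general Lipschitz operators require networks of size exponential in a power of $1/\epsilon$~\cite{LS}.

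\textit{Algebraic complexity bounds} therefore have to use the structure of the equation. For Hamilton-Jacobi equations, rates are known for short-time classical solutions~\cite{LS}, for a class of convex monotone semigroups~\cite{BSS}, and for viscous equations~\cite{Sch}. These results do not cover reach-avoid games, whose equations are first order, nonconvex, and constrained, with nonsmooth solutions. Neural approximation of a fixed game is analyzed in~\cite{BW}. Closest in method are~\cite{LMK,DM}, where networks emulate the Lax-Friedrichs scheme for scalar conservation laws. We borrow this idea. Here, however, the Hamiltonian is an arbitrary game Hamiltonian in $2n$ variables, and interpolating it separately at every node would cost a further dimension-dependent power of $1/\epsilon$.

\textit{Lower bounds} on $p$ follow from the linearity of the DeepONet output in the basis functions. This principle is developed in~\cite{LMK} and applied to transported discontinuities in~\cite{LMHM}. For reach-avoid games, the correct order is not evident. The value function has $n+1$ variables, but it is Lipschitz, monotone in time, and determined by a function of $n$ variables. We are not aware of earlier work that determines the order of $m$ or $p$ for this operator.

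\paragraph*{Contributions}
We strengthen the universal approximation theorem of~\cite{K} in three ways. First, we obtain a one-sided error of at most $\epsilon$ with $m=O(\epsilon^{-n})$, $p=O(\epsilon^{-(n+1)})$, and networks of polynomial size (Theorem~\ref{th:upper}). The size bound uses a network that shares one table of the Hamiltonian among all grid nodes. Second, we show that the order of $m$ is optimal for every nontrivial game (Theorem~\ref{th:sensors}). Finally, we show that the order of $p$ is optimal in the worst case for every $n\geq4$ (Theorem~\ref{th:latent}), by solving explicitly a game whose value is a min-max of four independent patterns hidden in the obstacle. The optimal size of the branch network, and the optimal $p$ for $n\leq3$, are not determined here.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\infty,X}$ for the supremum norm on $X$, $e_i$ for the coordinate vectors, and $y_+\triangleq\max\{y,0\}$ for the ReLU. Networks are feedforward, with connections only between consecutive layers. The \textit{size} of a network is its number of neurons, including inputs and outputs, plus its number of nonzero weights.

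\section{Reach-Avoid Differential Games}
In this section, we recall the setting of~\cite{K} and collect the properties of the value function that are used later.

Consider the system
\begin{equation}\label{eq:system}
\dot x(t)=F(x(t),u(t),d(t)),\quad t_0\leq t\leq\tf,
\end{equation}
with $x(t)\in\R^n$ and measurable inputs taking values in nonempty compact sets $U$ and $D$. The map $F$ is continuous, is $L_F$-Lipschitz in $x$, and satisfies $c_F\triangleq\sup\|F\|<\infty$. Let $T\triangleq\tf-t_0>0$, and let $\mathcal A$ be the class of bounded Lipschitz functions on $\R^n$. Fix a \textit{reach function} $r\in\mathcal A$ with Lipschitz constant $L_r$. For an \textit{avoid function} $a\in\mathcal A$, the \textit{solution operator} is
\begin{equation}\label{eq:value}
\mathcal T[a](t,x)=V_a(t,x)\triangleq\inf_{\gamma}\sup_{d(\cdot)}\ \min_{\tau\in[t,\tf]}
\max\Big\{r(x(\tau)),\ \max_{\tau'\in[t,\tau]}a(x(\tau'))\Big\},
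\end{equation}
where $\gamma$ ranges over the nonanticipative strategies of the controller and $x(\cdot)$ solves \eqref{eq:system} with $x(t)=x$ and $u=\gamma[d]$.

Since \eqref{eq:system} is autonomous, $v_a(s,x)\triangleq V_a(\tf-s,x)$ is defined for every time-to-go $s\geq0$. Let $g_a\triangleq\max\{r,a\}=v_a(0,\cdot)$ and
\[
H(x,q)\triangleq\min\Big\{0,\ \max_{d\in D}\min_{u\in U}q^{\mathrm T}F(x,u,d)\Big\}.
\]
Note that $H(x,0)=0$ and
\begin{equation}\label{eq:H}
|H(x,q)-H(y,q')|\leq L_F\|q\|\|x-y\|+c_F\|q-q'\|.
\end{equation}
The following known result is stated in forward time in~\cite[Theorem~1]{K}.

\begin{theorem}[\cite{ML}]\label{th:HJI}
For every $a\in\mathcal A$, the function $v_a$ is a bounded viscosity solution of
\[
\min\{\partial_sv-H(x,\nabla v),\ v-a\}=0,\quad (s,x)\in(0,\infty)\times\R^n,
\]
and the reach-avoid set is $\mathcal S(a)=\{x\in\R^n:V_a(t_0,x)\leq0\}$.
\end{theorem}

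Let $\Omega\subset\R^n$ be nonempty and compact, let $\mathcal Q\triangleq[t_0,\tf]\times\Omega$, and let $\Omega'$ be the closed $c_FT$-neighborhood of $\Omega$. For $M,L>0$, let $\Ac=\Ac(\Omega',M,L)$ be the class of $L$-Lipschitz functions from $\Omega'$ to $[-M,M]$. Each of them extends to an element of $\mathcal A$. The next proposition shows, in particular, that $\mathcal T[a]$ on $\mathcal Q$ does not depend on the extension. Part (iii) is from~\cite{K}.

\begin{proposition}\label{pr:basic}
Let $a,a'\in\mathcal A$ and $\Lambda\triangleq\max\{L,L_r\}e^{L_F(T+1)}+L_rc_F$.
\begin{enumerate}
\item[(i)] $v_a\geq a$, and $0\leq v_a(s,x)-v_a(s',x)\leq L_rc_F(s'-s)$ for $0\leq s\leq s'$.
\item[(ii)] If $a$ is $L$-Lipschitz on $\R^n$, then $v_a$ is $\Lambda$-Lipschitz on $[0,T+1]\times\R^n$.
\item[(iii)] $\|V_a-V_{a'}\|_{\infty,\mathcal Q}\leq\|a-a'\|_{\infty,\Omega'}$.
\end{enumerate}
\end{proposition}
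\begin{proof}
Start all games at time $0$. Since nonanticipative strategies can be restricted and extended in time, it suffices to compare the costs for fixed inputs. The cost is at least $a(x)$ and is nonincreasing in the horizon. Replacing a stopping time in $[s,s']$ by $s$ does not increase the running maximum of $a$ and changes $r$ by at most $L_rc_F(s'-s)$, which gives (i). Part (ii) follows from (i) and Gronwall's inequality. Part (iii) holds because trajectories starting in $\mathcal Q$ stay in $\Omega'$.
\end{proof}

\section{Quantitative Approximation by RA-PI-DeepONet}
In this section, we prove the upper bounds. Specifically, we first recall the architecture and analyze a monotone scheme. Next, we show how a ReLU network can evaluate one function at many points at nearly linear cost. Finally, we assemble the branch and trunk networks. Throughout the section, $C$ denotes positive constants that depend only on $n,\Omega,T,c_F,L_F,L_r$, and $L$.

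\subsection{Architecture}
Given sensors $x_1,\ldots,x_m\in\Omega'$, let $\bar a\triangleq(a(x_1),\ldots,a(x_m))$. A \textit{branch network} $\mathcal B:\R^m\to\R^p$, a \textit{trunk network} $\mathcal N:\R^{n+1}\to\R^p$, and a bias $b_0$ define the RA-PI-DeepONet~\cite{K}
\begin{equation}\label{eq:net}
\Th[a](t,x)\triangleq g_a(x)+(\tf-t)\Big(\sum_{k=1}^p\mathcal B_k(\bar a)\,\mathcal N_k(t,x)+b_0\Big).
\end{equation}
We call $p$ the \textit{latent dimension} and define the error
$\mathcal E(\theta)\triangleq\sup_{a\in\Ac}\|\Th[a]-\mathcal T[a]\|_{\infty,\mathcal Q}$.

We call a continuous activation $\sigma$ \textit{ReLU-like} if $y_+$ is a locally uniform limit of $\sigma$-networks with one fixed architecture. ReLU, softplus, SiLU, and GELU are ReLU-like, since $\sigma(\lambda y)/\lambda\to y_+$ as $\lambda\to\infty$. So is $\tanh$. Indeed, $y(1+\tanh\lambda y)/2\to y_+$, and the identity and the square, and hence products, are limits of first and second difference quotients of $\tanh$.

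\subsection{A Monotone Scheme}
For an integer $N\geq2$, let
\[
h\triangleq T/N,\quad \Delta\triangleq T/N^2,\quad \kappa\triangleq1+nc_F,\quad \delta\triangleq\kappa\Delta,\quad \bar q\triangleq2\Lambda+2.
\]
We take $N$ so large that $\bar qh<1$. Let $\Pi$ be the projection onto $[-\bar q,\bar q]^n$. For $w:\delta\Z^n\to\R$, let $\nabla_\delta w(x)$ have the components $(w(x+\delta e_i)-w(x-\delta e_i))/(2\delta)$, and define
\begin{equation}\label{eq:LF}
\mathcal Mw(x)\triangleq\frac1{2n}\sum_{i=1}^n\big(w(x+\delta e_i)+w(x-\delta e_i)\big)+\Delta\, H(x,\Pi\nabla_\delta w(x)).
\end{equation}
Since $\Delta c_F/(2\delta)\leq1/(2n)$, this expression is nondecreasing in each of the $2n$ neighboring values. It also commutes with the addition of constants, and hence is nonexpansive in the maximum norm of these values.

The next lemma is the Crandall-Lions estimate~\cite{CL} with an obstacle; see also~\cite{BFZ}. We include the proof because the constant must be uniform in $a$.

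\begin{lemma}\label{le:scheme}
Let $a\in\mathcal A$ be $L$-Lipschitz on $\R^n$, and let $w^0\triangleq g_a$ and $w^{k+1}\triangleq\max\{a,\mathcal Mw^k\}$. Then, $|w^k(x)-v_a(k\Delta,x)|\leq Ch$ for $0\leq k\leq N^2$ and $x\in\delta\Z^n$.
\end{lemma}
\begin{proof}
The functions $w^k$ are bounded and satisfy $w^k\geq a$. Since $g_a\geq a$ and $|\mathcal Mg_a-g_a|\leq C\Delta$, we have $|w^1-w^0|\leq C\Delta$, and nonexpansiveness yields $|w^k-g_a|\leq Ck\Delta$.

Let $\varsigma\in\{-1,1\}$, $\eta>0$, and $0<\beta\leq h$. The function
\[
\Psi\triangleq\varsigma\big(w^k(x)-v_a(s,y)\big)-\frac{\|x-y\|^2+(k\Delta-s)^2}{2h}-\eta k\Delta-\beta\sqrt{1+\|y\|^2}
\]
attains its maximum over $\{0,\ldots,N^2\}\times\delta\Z^n\times[0,T+1]\times\R^n$ at some $(k,x,s,y)$. Let $\varrho$ be the distance from $(k\Delta,x)$ to $(s,y)$. Comparison with $(k,x,k\Delta,x)$ gives $\varrho^2/(2h)\leq(\Lambda+1)\varrho$, that is, $\varrho\leq\bar qh$. In particular, $s<T+1$. Set $q\triangleq\varsigma(x-y)/h$ and $b\triangleq\varsigma(k\Delta-s)/h$, and note that $\Pi q=q$.

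Call the maximizer \textit{exceptional} if $k=0$, if $s=0$, if $\varsigma=1$ and $w^k(x)=a(x)$, or if $\varsigma=-1$ and $v_a(s,y)=a(y)$. In the first two cases, $w^k(x)$ and $v_a(s,y)$ are both within $C\varrho$ of $g_a(x)$. In the last two, $\varsigma(w^k(x)-v_a(s,y))\leq|a(x)-a(y)|$. Hence, an exceptional maximizer gives $\max\Psi\leq Ch$.

Suppose that the maximizer is not exceptional. By Theorem~\ref{th:HJI}, the supersolution inequality for $\varsigma=1$, or the subsolution inequality for $\varsigma=-1$, yields
\begin{equation}\label{eq:visc}
\varsigma(H(y,q)-b)\leq c_F\beta.
\end{equation}
Next, comparison with $(k-1,x+e,s,y)$, where $e=\pm\delta e_i$, gives
\[
\varsigma\big(w^{k-1}(x+e)-w^k(x)\big)\leq\varsigma(q^{\mathrm T}e-b\Delta)+\frac{\delta^2+\Delta^2}{2h}-\eta\Delta.
\]
Since the right-hand side is affine in $e$, monotonicity of $\mathcal M$ implies
\[
0\leq\varsigma\big(\mathcal Mw^{k-1}(x)-w^k(x)\big)\leq\Delta\Big(\varsigma(H(x,q)-b)+\frac{(\kappa^2+1)h}{2T}-\eta\Big).
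\]
The first inequality follows from the recursion, using $w^k(x)>a(x)$ when $\varsigma=1$. By \eqref{eq:H} and \eqref{eq:visc}, it follows that $\eta\leq C_0h$ with $C_0\triangleq L_F\bar q^2+c_F+(\kappa^2+1)/(2T)$.

Now, let $\eta=2C_0h$, so that the maximizer is exceptional. Evaluating $\Psi\leq Ch$ at points of the form $(k,x,k\Delta,x)$ and letting $\beta\to0$ proves the claim for both signs.
\end{proof}

\subsection{Simultaneous Evaluation of the Hamiltonian}
One step of \eqref{eq:LF} on a bounded region evaluates $H$ at $O(N^{2n})$ points, and a table of $H$ with accuracy $O(h)$ has $O(N^{2n})$ entries. We show that these costs add rather than multiply. For Boolean circuits, such savings are known as \textit{mass production}~\cite{Uh,Paul}. A ReLU network is continuous and cannot move records according to the outcome of a comparison, so a different construction is needed.

A \textit{circuit} is an acyclic computation in which each gate is a minimum, a maximum, or an affine function of at most two earlier values. Using $y=y_+-(-y)_+$ and $\max\{y,y'\}=y'+(y-y')_+$, and carrying all values through all layers, we turn a circuit into a ReLU network of bounded fan-in. Its size is at most a constant times the depth of the circuit times its number of inputs and gates. We use the fact that $Z$ numbers can be sorted by $O(\log Z)$ layers of comparators, each of which replaces a pair by its minimum and maximum~\cite{AKS}.

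\begin{lemma}\label{le:stair}
Let $\alpha_1\leq\beta_1\leq\alpha_2\leq\cdots\leq\beta_B$, let $E\triangleq\bigcup_k[\alpha_k,\beta_k)$, and let $f_E(y)$ be the length of $E\cap(-\infty,y)$. Let $K\geq1$ and $Z\triangleq K+B$. Then, the map $(y_1,\ldots,y_K)\mapsto(f_E(y_1),\ldots,f_E(y_K))$ is computed exactly by a circuit with $O(Z\log Z)$ gates and depth $O(\log Z)$.
\end{lemma}
\begin{proof}
Sort $(y_1,\ldots,y_K,\alpha_1,\ldots,\alpha_B)$ into $\zeta_1\leq\cdots\leq\zeta_Z$, and sort $(y_1,\ldots,y_K,\beta_1,\ldots,\beta_B)$ into $\zeta'_1\leq\cdots\leq\zeta'_Z$. Then, $\zeta_i\leq\zeta_i'$ and, for every $y\in\R$,
\[
\sum_{i=1}^Z\mathbf 1_{[\zeta_i,\zeta_i')}(y)=\#\{i:\zeta_i\leq y\}-\#\{i:\zeta'_i\leq y\}=\#\{k:\alpha_k\leq y\}-\#\{k:\beta_k\leq y\}=\mathbf 1_E(y).
\]
Hence, the intervals $[\zeta_i,\zeta_i')$ partition $E$. Furthermore, $\zeta_i'\leq\zeta_{i+1}$, since otherwise $\zeta_{i+1}$ would lie in both the $i$th and the $(i+1)$th interval. Thus,
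\[
f_E(\zeta_j)=\sum_{i<j}(\zeta_i'-\zeta_i),\quad j=1,\ldots,Z,
\]
and all these partial sums are computed in $O(\log Z)$ doubling rounds of $O(Z)$ gates each.

It remains to undo the first sort. Consider a comparator with outputs $\underline y\leq\overline y$, and let $y$ be either of its inputs. Since $f_E$ is nondecreasing and $1$-Lipschitz and $y\in\{\underline y,\overline y\}$,
\[
f_E(y)=\min\{f_E(\overline y),\ f_E(\underline y)+y-\underline y\}.
\]
Applying this identity to the comparators in reverse order gives $f_E$ at every input, with $O(1)$ gates per comparator.
\end{proof}

The next lemma extends this to several variables. Taking a median over shifted grids is a standard way to obtain a uniform error bound~\cite{LSYZ,Sie}.

\begin{lemma}\label{le:batch}
Let $G:[0,1]^l\to\R$ be $L_G$-Lipschitz, let $K,N\geq1$, and let $Z\triangleq K+(N+1)^l$. Then, there exists $\hat G$ with $|\hat G-G|\leq L_G\sqrt l/N$ on $[0,1]^l$ whose values at $K$ input points are computed by one circuit with $O(Z\log Z)$ gates and depth $O(\log Z)$. The implied constants depend only on $l$.
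\end{lemma}
\begin{proof}
The affine map $I(\nu)\triangleq\sum_i(N+1)^{i-1}\nu_i$ is a bijection from $\{0,\ldots,N\}^l$ to $\{0,\ldots,B\}$, where $B\triangleq(N+1)^l-1$. Define $G_{I(\nu)}\triangleq G(\nu/N)$, choose $A>\max_k|G_{k+1}-G_k|$, and let
\[
E'\triangleq\bigcup_{k=0}^{B-1}\Big[k,\ k+\frac12+\frac{G_{k+1}-G_k}{2A}\Big),\qquad
\psi(y)\triangleq G_0+2Af_{E'}(y)-Ay.
\]
Then, $\psi(k)=G_k$ for $k=0,\ldots,B$.

Next, let $\vartheta\triangleq1/(2l+1)$ and $E\triangleq\bigcup_{k=1}^N[k-\vartheta,k)$, so that $f_E/\vartheta$ is the integer part on $[0,N+1)\setminus E$. For $y\in[0,1]^l$ and $j=0,\ldots,2l$, define $\nu^j_i\triangleq f_E(Ny_i+j\vartheta)/\vartheta$. For each $i$, at most one $j$ satisfies $Ny_i+j\vartheta\in E$. Hence, for at least $l+1$ values of $j$, we have $\nu^j\in\{0,\ldots,N\}^l$ and $\|\nu^j/N-y\|\leq\sqrt l/N$. For these $j$, the number $\psi(I(\nu^j))$ is within $L_G\sqrt l/N$ of $G(y)$. The same is therefore true of the median of all $2l+1$ numbers $\psi(I(\nu^j))$, which we call $\hat G(y)$. For $K$ points, this computation takes two applications of Lemma~\ref{le:stair} and $O(K)$ further gates in bounded depth.
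\end{proof}

\subsection{Universal Approximation with Rates}
The next theorem has the hypotheses of the universal approximation theorem in~\cite{K} and contains its conclusion.

\begin{theorem}\label{th:upper}
Let $\sigma$ be continuous and nonpolynomial. Then, for every $\epsilon\in(0,1/2]$, there exists an RA-PI-DeepONet \eqref{eq:net} with activation $\sigma$ and
\[
m\leq C\epsilon^{-n},\qquad p\leq C\epsilon^{-(n+1)},
\]
such that
\begin{equation}\label{eq:main}
0\leq\Th[a](t,x)-\mathcal T[a](t,x)\leq\epsilon,\quad a\in\Ac,\quad (t,x)\in\mathcal Q.
\end{equation}
If $\sigma$ is ReLU-like, then the networks can be chosen so that, in addition,
\[
\operatorname{size}(\mathcal N)\leq C_\sigma\epsilon^{-(n+1)},\qquad
\operatorname{size}(\mathcal B)\leq C_\sigma\epsilon^{-2(n+1)}\log^2(1/\epsilon),
\]
where $C_\sigma$ depends only on $C$ and $\sigma$.
\end{theorem}
\begin{proof}
We first construct ReLU networks.

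\textit{Step 1: Sensors.} Choose $m\leq CN^n$ points $x_j\in\Omega'$ such that every point of $\Omega'$ is within $h$ of one of them. For $a\in\Ac$, define the truncated McShane extension of the samples by
\[
\hat a(x)\triangleq\min\Big\{M,\ \min_j\big(a(x_j)+L\|x-x_j\|\big)\Big\},\quad x\in\R^n.
\]
Then, $\hat a\in\mathcal A$ is $L$-Lipschitz, and $0\leq\hat a-a\leq2Lh$ on $\Omega'$.

\textit{Step 2: Trunk network.} As in~\cite{Yar}, we use the simplicial hat function
\[
\phi(y)\triangleq\Big(1-\max_i(y_i)_+-\max_i(-y_i)_+\Big)_+,\quad y\in\R^{n+1}.
\]
Its integer translates sum to one, because $\phi(y-\nu)$ is the length of the set of $\omega\in[0,1)$ such that $\lfloor y_i+\omega\rfloor=\nu_i$ for all $i$. Write $s=\tf-t$. For $z=(s_z,x_z)\in h\Z\times\kappa h\Z^n$, let
\[
\mathcal N_z(t,x)\triangleq\phi\Big(\frac{s-s_z}{h},\frac{x-x_z}{\kappa h}\Big),
\]
and retain the nodes $z$ for which $\mathcal N_z$ does not vanish identically on $\mathcal Q$. There are $p\leq CN^{n+1}$ of them, and the trunk network has size at most $Cp$. Each retained node satisfies $0\leq s_z\leq T$ and belongs to the fine grid $\Delta\Z\times\delta\Z^n$.

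\textit{Step 3: Emulation of the scheme.} For $0\leq k\leq N^2$, let $X_k$ be the set of points of $\delta\Z^n$ within distance $(N^2-k)\delta$ of some retained $x_z$. The neighbors of every point of $X_{k+1}$ lie in $X_k$. Since $N^2\delta=\kappa T$, the set $X_0$ lies in a box $X$ independent of $N$ and has at most $CN^{2n}$ points.

For $x\in X_0$, let $\tilde a(x)$ be the value of $\hat a$ at a nearest point of $\kappa h\Z^n$, so that $|\tilde a-\hat a|\leq Ch$. At most $CN^n$ values of $\hat a$ are involved, and each is a minimum of $m+1$ terms. Hence, they are computed from $\bar a$ with $CN^{2n}$ gates in depth $C\log N$.

After rescaling $X\times[-\bar q,\bar q]^n$ to the unit cube, Lemma~\ref{le:batch} with $l=2n$ gives $\hat H$ with $|\hat H-H|\leq Ch$ on this box. Let $\hat{\mathcal M}$ be \eqref{eq:LF} with $\hat H$ in place of $H$, and define
\[
\hat w^0\triangleq\max\{r,\tilde a\}\ \text{ on }X_0,\qquad
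\hat w^{k+1}\triangleq\max\{\tilde a,\hat{\mathcal M}\hat w^k\}\ \text{ on }X_{k+1}.
\]
By Lemma~\ref{le:batch}, each time step is a circuit with $CN^{2n}\log N$ gates and depth $C\log N$. This count allows for passing on $\tilde a$, $\hat w^0$, and $p\leq CN^{2n}$ earlier results. Converting each of the $N^2$ steps into a network and composing, we obtain a ReLU network of size at most $CN^{2n+2}\log^2N$ that maps $\bar a$ to the numbers
\[
\hat W_z\triangleq\hat w^{s_z/\Delta}(x_z)-\hat w^0(x_z).
\]

Let $w^k$ be the exact scheme for $\hat a$, and let $\eta_k\triangleq\|\hat w^k-w^k\|_{\infty,X_k}$. Then, $\eta_0\leq Ch$, and nonexpansiveness of $\mathcal M$ gives $\eta_{k+1}\leq\max\{Ch,\ \eta_k+Ch\Delta\}$. Thus, $\eta_k\leq Ch$ for all $k\leq N^2$. Now, let $W\triangleq v_a-g_a$. Applying Lemma~\ref{le:scheme} and Proposition~\ref{pr:basic}(ii) to $\hat a$, and then Proposition~\ref{pr:basic}(iii), we find a constant $C_1$ such that
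\begin{equation}\label{eq:nodal}
|\hat W_z-W(s,x)|\leq C_1h\quad\text{whenever }(t,x)\in\mathcal Q\text{ and }\mathcal N_z(t,x)>0.
\end{equation}

\textit{Step 4: Terminal condition and sign of the error.} Let $C_2\triangleq C_1+\Lambda$ and $b_0\triangleq0$. Define $\mathcal B_z\triangleq0$ if $s_z=0$, and $\mathcal B_z\triangleq(\hat W_z+C_2h)/s_z$ otherwise. Then, on $\mathcal Q$,
\[
\Th[a](t,x)-\mathcal T[a](t,x)=\sum_z\mathcal N_z(t,x)\big(s\mathcal B_z-W(s,x)\big).
\]
This vanishes for $s=0$. Let $s>0$ and $\mathcal N_z(t,x)>0$, so that $|s-s_z|<h$. By Proposition~\ref{pr:basic}(i), $-\Lambda s\leq W(s,x)\leq0$. If $s_z=0$, then $s\mathcal B_z-W(s,x)\in[0,\Lambda h]$. If $s_z\geq h$, then
\[
s\mathcal B_z-W(s,x)=\frac s{s_z}\Big(C_2h+\hat W_z-W(s,x)+(s-s_z)\frac{W(s,x)}s\Big)\in[0,4C_2h],
\]
by \eqref{eq:nodal} and $s/s_z\leq2$. Hence, the error lies in $[0,4C_2h]$.

\textit{Step 5: General activations.} Networks with a continuous nonpolynomial activation are dense in the continuous functions on every compact subset of a Euclidean space~\cite{Les}. We can therefore replace $\mathcal B$ on $[-M,M]^m$ and $\mathcal N$ on $\mathcal Q$ by $\sigma$-networks so that $\sum_z\mathcal B_z\mathcal N_z$ changes by at most $h$. If $\sigma$ is ReLU-like, this is achieved by replacing every ReLU with a sufficiently accurate block of fixed architecture, which multiplies the sizes by a constant. With $b_0=h$, the error now lies in $[0,(4C_2+2T)h]$. Taking $N=\lceil C/\epsilon\rceil$ with $C$ sufficiently large completes the proof.
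\end{proof}

Note that \eqref{eq:main} makes the \textit{neural reach-avoid set} an inner approximation. Indeed, for every $a\in\Ac$,
\[
\{x\in\Omega:V_a(t_0,x)\leq-\epsilon\}\subseteq\{x\in\Omega:\Th[a](t_0,x)\leq0\}\subseteq\mathcal S(a)\cap\Omega,
\]
and the set on the left is the reach-avoid set, within $\Omega$, for the tightened data $r+\epsilon$ and $a+\epsilon$.

\section{Optimality of the Sensor and Latent Dimensions}
In this section, we prove lower bounds on $m$ and $p$. They use only the form \eqref{eq:net}, and hence hold for arbitrary maps $\mathcal B$ and $\mathcal N$, regardless of activation, size, or training.

\subsection{Number of Sensors}
The ansatz \eqref{eq:net} reads $a(x)$ directly, so no sensors are needed where $V_a-g_a$ is independent of $a$. We call a game \textit{nontrivial} if there exists $(t^*,x^*)\in\mathcal Q$, with $x^*$ in the interior of $\Omega$, at which $V_a-g_a$ is not the same for all $a\in\Ac$.

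\begin{theorem}\label{th:sensors}
For every nontrivial game, there exists $c>0$ such that every operator \eqref{eq:net} with $m$ sensors satisfies $\mathcal E(\theta)\geq cm^{-1/n}$.
\end{theorem}
\begin{proof}
Let $V^0\leq r$ be the value of the game with cost $\min_\tau r(x(\tau))$. A constant avoid function $\mu$ has the value $\max\{V^0,\mu\}$. Hence, for $a\in\Ac$,
\[
\max\{V^0,a\}\leq V_a\leq\min\big\{g_a,\max\{V^0,M\}\big\}\quad\text{on }\mathcal Q.
\]
At a point where $V^0=r$ or $r\leq-M$, this gives $V_a=g_a$. At a point where $V^0\geq M$, it gives $V_a-g_a=V^0-r$. None of these cases occurs at $(t^*,x^*)$, and so $\max\{V^0,-M\}<\min\{r,M\}$ there. By continuity, there exist $\mu\in\R$ and a closed cube $O\subseteq\Omega$ of side $\rho_0>0$ such that
\[
\max\{V^0(t^*,y),-M\}\leq\mu,\qquad \mu+L\rho_0\leq\min\{r(y),M\},\qquad y\in O.
\]

Divide $O$ into $(\lfloor m^{1/n}\rfloor+1)^n>m$ equal cubes. One of them has no sensor in its interior. Let $x$ be its center and $\rho\geq\rho_0m^{-1/n}/4$ its inradius. The functions
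\[
a_1(y)\triangleq\mu,\qquad a_2(y)\triangleq\mu+L\big(\min\{\|y-x\|,\ \rho-\|y-x\|\}\big)_+
\]
belong to $\Ac$ and agree at $x$ and at all sensors. Thus, \eqref{eq:net} gives them the same value at $(t^*,x)$. On the other hand, $V_{a_1}(t^*,x)=\mu$. A trajectory from $x$ either stops in $O$, where $r\geq\mu+L\rho_0$, or first crosses the sphere of radius $\rho/2$ about $x$. Hence, $V_{a_2}(t^*,x)\geq\mu+L\rho/2$, and $\mathcal E(\theta)\geq L\rho/4$.
\end{proof}

\subsection{A Game with an Explicit Value}
We now build a game whose value is a minimum of two maxima. The Boolean version of this function has degree four, although two of its arguments always suffice to certify its value; gaps of this kind are familiar in the theory of Boolean functions~\cite{NS}. In our game, each player protects two coordinates, one of which is common to both, and the state advances along the fourth.

Let $n\geq4$ and $[t_0,\tf]=[0,17]$. Write $x=(x_{11},x_{12},x_{21},x_{22},x')$ with $x'\in\R^{n-4}$, call $(x_{i1},x_{i2})$ the $i$th \textit{block}, and define
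\[
S_i\triangleq x_{i1}+x_{i2},\qquad \ell(x)\triangleq S_1+S_2-16,\qquad P(x)\triangleq x_{11}+x_{21}-6.
\]
Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. Let $U\triangleq\{1,2\}\times[0,1]$ and $D\triangleq[0,1]^2$. Under $u=(i,\omega)$ and $d=(d_1,d_2)$, only the $i$th block moves, according to
\begin{equation}\label{eq:game}
\dot x_{i1}=(1-\chi(S_i))\,d_i+\chi(S_i)\,\omega,\qquad \dot x_{i2}=1-\dot x_{i1}.
\end{equation}
Thus, the controller selects the moving block. The adversary steers it while $S_i\leq2$, and the controller steers it once $S_i\geq3$.

For $i,k\in\{1,2\}$, let $f_{ik}:\R^{n-2}\to[-1,0]$ be $\frac12$-Lipschitz and vanish whenever its first argument is at least $1$. Define
\begin{gather}
\Phi(x,\lambda)\triangleq\min_{i\in\{1,2\}}\max_{k\in\{1,2\}}f_{ik}(x_{ik},\lambda,x'),\nonumber\\
r(x)\triangleq P(x)-3\ell(x),\qquad a(x)\triangleq2\ell(x)-P(x)+\Phi(x,\ell(x)),\label{eq:data}
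\end{gather}
where $r$ and $a$ are truncated to $[-60,60]$. The dynamics and $r$ do not depend on the $f_{ik}$, and the Lipschitz constant of $a$ is at most $\sqrt{10}+\sqrt5/2<5$. The following proposition gives the value on a region of dimension $n+1$.

\begin{proposition}\label{pr:explicit}
Consider the game \eqref{eq:game}, \eqref{eq:data}. For $(x,\lambda)\in[0,1]^n\times[0,1]$, let $t(x,\lambda)\triangleq17+\ell(x)-\lambda\in[0,5]$. Then, $g_a(x)=r(x)$ and
\begin{equation}\label{eq:explicit}
V_a(t(x,\lambda),x)=\tfrac12\big(\Phi(x,\lambda)-\lambda\big).
\end{equation}
\end{proposition}
\begin{proof}
On $[0,1]^n$, we have $r\geq30$ and $a\leq-18$, which proves the first claim. Along every trajectory from $(t(x,\lambda),x)$, the block coordinates are nondecreasing, $x'$ is constant, $\dot\ell=1$, and $0\leq\dot P\leq1$. The final state $x^{\mathrm f}$ satisfies $\ell(x^{\mathrm f})=\lambda$. Hence, $\ell\in[-16,1]$ and $P\in[-6,11]$ throughout, and the truncation is inactive. Furthermore, the last term of $a$ changes at a rate of at most $\sqrt2/2<1$. It follows that $a$ is nondecreasing and $r+a$ is nonincreasing along every trajectory. Let $\Phi^*\triangleq\Phi(x,\lambda)$.

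For the lower bound, let $k_i$ maximize $f_{ik}(x_{ik},\lambda,x')$ over $k$. Let the adversary use the constant input with $d_i=0$ if $k_i=1$ and $d_i=1$ if $k_i=2$. Consider any control and either block $i$. If $S_i\leq2$ at the final time, then $\chi(S_i)=0$ throughout, and the coordinate $x_{ik_i}$ never moves. If $S_i>2$ at the final time, then $x^{\mathrm f}_{ik}>1$ for some $k$, and the corresponding $f_{ik}$ vanishes. In both cases,
\[
\max_kf_{ik}(x^{\mathrm f}_{ik},\lambda,x')\geq\max_kf_{ik}(x_{ik},\lambda,x').
\]
Thus, $\Phi(x^{\mathrm f},\lambda)\geq\Phi^*$. At every stopping time $\tau$, the cost in \eqref{eq:value} is therefore at least
\[
\tfrac12(r+a)(x(\tau))\geq\tfrac12(r+a)(x^{\mathrm f})\geq\tfrac12(\Phi^*-\lambda).
\]

For the upper bound, let the controller keep at rest a block that attains the minimum in $\Phi^*$, and always move the other one. Then, $\Phi(x^{\mathrm f},\lambda)\leq\Phi^*$. After three time units, the moving block satisfies $S_i\geq3$, so that $\dot P=\omega$ from then on. At that time, $P\in[-6,-1]$ and at least nine time units remain. Hence, a constant $\omega\in[0,1]$, chosen from the state at that time, achieves
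\[
P(x^{\mathrm f})=\tfrac12(5\lambda+\Phi^*)\in[-\tfrac12,\tfrac52].
\]
This strategy is nonanticipative, and it gives $r(x^{\mathrm f})=\frac12(\Phi^*-\lambda)$ and $a(x^{\mathrm f})\leq\frac12(\Phi^*-\lambda)$. Since $a$ is nondecreasing along the trajectory, stopping at $\tf$ costs $\frac12(\Phi^*-\lambda)$, which yields \eqref{eq:explicit}.
\end{proof}

\subsection{Latent Dimension}
We use the following finite-dimensional form of the projection bound for linear reconstruction in~\cite{LMK}.

\begin{lemma}\label{le:rank}
Let $Y$ and $\hat Y$ be random vectors in $\R^K$ on a finite probability space, with $\hat Y$ in a fixed affine subspace of dimension at most $p$. Let $\xi_1,\ldots,\xi_K$ be orthonormal random variables with mean zero such that $\E[Y\xi_J]=\alpha e_J$ for all $J$. Then, $\E\|Y-\hat Y\|^2\geq\alpha^2(K-p)$.
\end{lemma}
\begin{proof}
Let $\Pi_\perp$ be the orthogonal projection whose kernel is the direction space of the affine subspace. Since $\E\xi_J=0$, we have $\Pi_\perp\E[\hat Y\xi_J]=0$. By Bessel's inequality,
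\[
\E\|Y-\hat Y\|^2\geq\sum_J\big\|\E[(Y-\hat Y)\xi_J]\big\|^2\geq\alpha^2\sum_J\|\Pi_\perp e_J\|^2=\alpha^2\operatorname{rank}\Pi_\perp\geq\alpha^2(K-p).\qedhere
\]
\end{proof}

The next theorem shows that the exponent $n+1$ in Theorem~\ref{th:upper} cannot be lowered.

\begin{theorem}\label{th:latent}
Let $n\geq4$, let $\Omega\subset\R^n$ be compact with nonempty interior, and let $t_0<\tf$ and $M,L>0$. Then, there exist a nontrivial game, with $F$ smooth in $x$, and a constant $c>0$ such that every operator \eqref{eq:net} with latent dimension $p$ satisfies
\[
\mathcal E(\theta)\geq c\,p^{-1/(n+1)}.
\]
This remains true if the coefficients $\mathcal B_k$ are arbitrary functionals of the whole function $a$.
\end{theorem}
\begin{proof}
First, assume that $[0,1]^n\subseteq\Omega$, $[t_0,\tf]=[0,17]$, $M\geq60$, and $L\geq5$, and consider \eqref{eq:game}, \eqref{eq:data}. Let $\mathcal G\triangleq\{(j-\frac12)/N:1\leq j\leq N\}$. For $i,k\in\{1,2\}$ and $\nu\in\mathcal G^{n-2}$, let $b_{ik\nu}$ be independent and uniform on $\{0,1\}$, and set
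\begin{equation}\label{eq:bumps}
f_{ik}(y)\triangleq-\frac12\sum_{\nu\in\mathcal G^{n-2}}b_{ik\nu}\Big(\frac1{2N}-\|y-\nu\|\Big)_+.
\end{equation}
The bumps are nonzero on disjoint open balls in $[0,1]^{n-2}$. Hence, the $f_{ik}$ have the required properties, and $a\in\Ac$ for every outcome.

For each of the $K\triangleq N^{n+1}$ points $J=(x,\lambda)\in\mathcal G^{n+1}$, let $Y_J$ and $\hat Y_J$ be the values of $\mathcal T[a]$ and $\Th[a]$ at $(t(x,\lambda),x)$. Write $b^J_{ik}$ for the bit $b_{ik\nu}$ with $\nu=(x_{ik},\lambda,x')$. By Proposition~\ref{pr:explicit},
\[
Y_J=-\frac\lambda2-\frac1{8N}\max_i\min_kb^J_{ik}
=-\frac\lambda2-\frac1{8N}\big(b^J_{11}b^J_{12}+b^J_{21}b^J_{22}-b^J_{11}b^J_{12}b^J_{21}b^J_{22}\big).
\]
Since $g_a(x)=r(x)$ does not depend on the bits, the game is nontrivial, and $\hat Y$ lies in a fixed affine subspace of dimension at most $p$.

Next, define $\xi_J\triangleq\prod_{i,k}(2b^J_{ik}-1)$. The indices of these four bits determine $J$. Thus, for $J'\neq J$, the product $\xi_J$ involves a bit that appears in neither $\xi_{J'}$ nor $Y_{J'}$. It follows that the $\xi_J$ are orthonormal with mean zero and that $\E[Y_{J'}\xi_J]=0$. Only the quartic term contributes to $\E[Y_J\xi_J]$, which equals $2^{-4}/(8N)$. Now, Lemma~\ref{le:rank} yields
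\[
\mathcal E(\theta)^2\geq\frac1K\,\E\|Y-\hat Y\|^2\geq\frac1{(128N)^2}\Big(1-\frac p{N^{n+1}}\Big).
\]
Choosing $N=\lceil(2p)^{1/(n+1)}\rceil$ gives $\mathcal E(\theta)\geq p^{-1/(n+1)}/512$.

In the general case, $\Omega$ contains a cube $x^*+\rho[0,1]^n$. Transport the game by $x\mapsto x^*+\rho x$ and by the increasing affine map from $[0,17]$ onto $[t_0,\tf]$, and multiply $r$ and $a$ by $\mu\triangleq\min\{M/60,L\rho/5\}$. The resulting avoid functions belong to $\Ac$, and the values are multiplied by $\mu$. The same argument then applies with $c=\mu/512$.
\end{proof}

Together, the three theorems determine the best error as a function of $m$ and $p$.

\begin{corollary}
For the game of Theorem~\ref{th:latent} and every continuous nonpolynomial activation, the infimum of $\mathcal E(\theta)$ over RA-PI-DeepONets with at most $m$ sensors and latent dimension at most $p$ lies between two positive constant multiples of
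\[
m^{-1/n}+p^{-1/(n+1)}.
\]
The upper bound holds for every game and every $n\geq1$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorems~\ref{th:sensors} and~\ref{th:latent}. For the upper bound, apply Theorem~\ref{th:upper} with $\epsilon$ a sufficiently large constant multiple of the displayed quantity. If this $\epsilon$ exceeds $1/2$, take instead $\mathcal B=0$ and $b_0=0$, for which $\mathcal E(\theta)\leq\Lambda T$.
\end{proof}

For $n\leq3$, we obtain only a lower bound of order $p^{-1/n}$. To see this, take $\dot x=e_1$, $T=3$, $r(x)=4-2x_1$, and $a(x)=-x_1+f(x)$, truncated and rescaled as above, where $f$ is a random sum \eqref{eq:bumps} in $n$ variables. Both $r$ and $a$ decrease along trajectories, and on $[0,1]^n$ we have $g_a=r$ and $V_a(t_0,\cdot)=a$. Lemma~\ref{le:rank} then applies on $\mathcal G^n$ with $\xi_J=2b_J-1$ and $\alpha=-1/(8N)$.

\section{Conclusion}
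We gave a quantitative and one-sided form of the universal approximation theorem for RA-PI-DeepONet. Accuracy $\epsilon$ requires on the order of $\epsilon^{-n}$ sensors for every nontrivial game and, for $n\geq4$, on the order of $\epsilon^{-(n+1)}$ basis functions in the worst case. Both orders are attained by networks of polynomial size whose reach-avoid sets contain no losing state. For ReLU-like activations and $n\geq4$, the worst-case exponent of the total size lies between $n+1$ and $2(n+1)$. Closing this gap, and determining the latent exponent in $[n,n+1]$ for $n\leq3$, are left for future work. Our results concern expressivity and do not assert that residual-based training finds the networks constructed here.

\end{document}
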